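\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Jh}{\widehat{J}}

\begin{document}
\title{The Generalized Degrees of Freedom Region of the $K$-User MIMO Parallel Channel with a Cognitive Relay for Almost All Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Parallel Channel with a Cognitive Relay (PC-CR), links that do not interfere with one another share an in-band relay that knows every message non-causally. Rini, Tuninetti and Devroye found the capacity region of the two-user single-antenna Gaussian PC-CR to within 3 bits. We determine the Generalized Degrees of Freedom (GDoF) region for any number of users, any number of antennas at each node, and any non-negative SNR exponent on each node-to-node link, for almost all constant channel matrices. The region is given by a finite linear program. Its main constraint is cumulative: relay dimensions left unused at a strong signal level can be spent at any weaker level. The outer bound holds for all channel matrices. In the inner bound the relay sends polynomials in the channel gains, together with their derivatives with respect to the gains of a chosen destination. Such a derivative brings new information to that destination and is predictable at all the others.
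\end{abstract}

\section{Introduction}

A transmitter that knows the messages of several links can help any of them. If it shares their band, its help to one link is interference to the rest. The PC-CR of Rini, Tuninetti and Devroye~\cite{RTD11} isolates this tradeoff. It is the InterFerence Channel with a Cognitive Relay (IFC-CR) without cross links, so that all interference comes from the relay.

With one antenna and two users, the relay mainly decides whom to serve at each signal level. A multi-antenna relay among many links, such as a base station covering many isolated small cells, has more options. It must choose directions as well as levels, it can null only a few destinations, and its input may be any function of the messages. We find the optimal tradeoff at high SNR for almost all gains.

The answer shows that signal levels cannot be treated separately. Suppose that the relay has $M$ antennas, all other nodes have one, and every destination hears the relay at SNR $P$. One user has no useful direct link, and at least $M$ others have direct SNR $P^{\alpha}$, $0<\alpha<1$. The relay can give the first user exactly $\min\{1,M(1-\alpha)\}$ GDoF while all the others keep their $\alpha$, however many they are. When they are many, balancing the relay's dimensions level by level gives only about $1-\alpha$.

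\smallskip
{\bf Past Work.}
Early bounds for the two-user Gaussian IFC-CR are in~\cite{SE07,SVJS08}. The capacity region of the two-user linear deterministic PC-CR was found in~\cite{RTD10}, and that of its single-antenna Gaussian counterpart to within 3 bits in~\cite{RTD11}, which is the closest work to ours. With cross links, \cite{RTDG} gives capacity in very strong interference, and \cite{DRDT} gives a constant gap in part of the symmetric case. For $K$ users, \cite{CS12} studies ordinary degrees of freedom, where all links have the same exponent.

The GDoF were introduced in~\cite{ETW}. They were determined for the two-user MIMO interference channel in~\cite{KV}, and for the single-antenna one-to-many channel, which also has a single interferer, in~\cite{BPT}. We know of no earlier GDoF region for a multi-antenna cognitive relay with arbitrarily many links of unequal strengths.

Signaling on monomials in the gains is due to~\cite{CJ08,MOMK}, and was applied to multi-antenna broadcasting in~\cite{GJW,MA10}. Sending a signal that is new to one destination and known to the others is the idea of~\cite{MAT}. We have not seen differentiation used to produce such signals. Our outer bound uses the filtration of Harder and Narasimhan~\cite{HN}, and the subspace condition it yields is of the kind found for Brascamp--Lieb inequalities in~\cite{BCCT}. Our averaging over direct links follows the projection argument of~\cite{Kau}; see~\cite{WSV} for projection theorems in interference networks.

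\smallskip
{\bf Contributions and Paper Organization.}
After defining the model in Section~\ref{sec:model}, we:

\noindent $\bullet$ derive an outer bound on the GDoF region that holds for all channel matrices (Section~\ref{sec:outer}),

\noindent $\bullet$ introduce alignment by differentiation, and show that it achieves this bound for almost all channel matrices (Section~\ref{sec:inner}),

\noindent $\bullet$ state the resulting GDoF region, and evaluate it explicitly in several families of channels (Section~\ref{sec:region}).

Our approximation of capacity is to within $o(\log P)$ bits, which is coarser than a constant gap. Section~\ref{sec:end} lists what remains open.

\section{Channel Model}
\label{sec:model}

For $k=1,\dots,K$, source $k$ has $M_k$ antennas and destination $k$ has $N_k$. The relay has $M$ antennas. The outputs are
\begin{equation}
Y_k=P^{\alpha_k/2}\Hm_kX_k+P^{\beta_k/2}\Gm_kX_c+Z_k ,
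\end{equation}
where $\alpha_k,\beta_k\ge0$. The matrices $\Hm_k\in\CC^{N_k\times M_k}$ and $\Gm_k\in\CC^{N_k\times M}$ are constant, do not depend on $P$, and are known to all nodes. We write $\Hm$ and $\Gm$ for the two collections. Each transmitter has average power at most one. The noises $Z_k\sim\mathcal{CN}(0,I)$ are independent over time and, without loss of generality, over $k$.

The messages $W_k$ are independent and uniform on $[1:2^{nR_k}]$. Source $k$ sends $X_k^n(W_k)$, the relay sends $X_c^n(W_1,\dots,W_K)$, and destination $k$ must decode $W_k$ with vanishing error probability. The GDoF region $\Dc$ is the closure of the set of limits $\lim_{P\to\infty}R(P)/\log P$ of achievable rate vectors. Put
\begin{equation}
a_k=\min\{M_k,N_k\},\qquad c_k=N_k-a_k,\qquad e_k=(\beta_k-\alpha_k)^+ .
\end{equation}
A source with a full-rank link occupies $a_k$ dimensions of its destination and leaves $c_k$ free.

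A component of $X_c$ with amplitude $P^{-t/2}$ has \emph{depth} $t$. At destination $k$ it is stronger than the source if $t<e_k$, and weaker than the noise if $t>\beta_k$. Let $0=t_0<t_1<\dots<t_L$ be the distinct values among $0$, the $e_k$ and the $\beta_k$. \emph{Level} $l$ is the interval $(t_{l-1},t_l]$, with width $w_l=t_l-t_{l-1}$. Define $L_k$ by $t_{L_k}=\beta_k$.

A relay that transmits in a subspace $V\subseteq\CC^M$ sends $\dim V$ streams, which occupy $\dim\Gm_kV$ dimensions at destination $k$. Let $\Pc(\Gm)$ be the set of $(\sigma,r_1,\dots,r_K)$ such that
\begin{equation}
0\le\sigma\le\E[\dim V],\qquad \E[\dim\Gm_kV]\le r_k\le N_k\quad\text{for all }k,
\label{eq:poly}
\end{equation}
for some random subspace $V$ with finitely many values. Dimensions are bounded integers, so $\Pc(\Gm)$ is a polytope.

\section{Outer Bound}
\label{sec:outer}

\begin{thm}{\bf Cumulative outer bound.}
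\label{thm:outer}
Let $\Dc^*(\Gm)$ be the set of $d\ge0$ for which there are points $(\sigma_l,r_{1,l},\dots,r_{K,l})\in\Pc(\Gm)$ and numbers $s_{k,l}$, $l=1,\dots,L$, with
\begin{subequations}
\label{eq:LP}
\begin{align}
&0\le s_{k,l}\le r_{k,l},\quad\text{and } s_{k,l}=0\text{ if }l>L_k, \label{eq:LPa}\\
&\sum_{l\le j}w_l\sum_k s_{k,l}\le\sum_{l\le j}w_l\sigma_l,\qquad j=1,\dots,L, \label{eq:LPb}\\
&d_k\le a_k\alpha_k+\sum_l w_ls_{k,l}-\lambda_k, \label{eq:LPc}
\end{align}
\end{subequations}
where
\begin{equation}
\lambda_k=\max_{j:\;e_k\le t_j\le\beta_k}\ \sum_{l=j+1}^{L_k}w_l\,(r_{k,l}-c_k).
\label{eq:lambda}
\end{equation}
Then $\Dc\subseteq\Dc^*(\Gm)$ for all $\Hm$ and $\Gm$.
\end{thm}

At level $l$ the relay introduces $\sigma_l$ new streams. Destination $k$ sees $r_{k,l}$ new dimensions, of which $s_{k,l}$ carry its own message. By~\eqref{eq:LPb}, a stream may be delivered at the level where it is introduced or at any deeper one. The penalty $\lambda_k\ge0$ is the part of the relay signal that lies under the source signal and cannot be resolved in the $c_k$ free dimensions. The maximum in~\eqref{eq:lambda} only splits~\eqref{eq:LPc} into finitely many linear inequalities, so $\Dc^*(\Gm)$ is a polytope.

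The next lemma, proved in Appendix~\ref{app:flag}, reduces an arbitrary relay input to a mixture of subspaces.

\begin{lem}
\label{lem:flag}
Let $\varphi$ be a nondecreasing function on the subspaces of $\CC^M$, with $0\le\varphi(E)\le\dim E$ and $\varphi(E+E')+\varphi(E\cap E')\le\varphi(E)+\varphi(E')$. There is a random subspace $F$ with finitely many values such that
\[
\varphi(E)\ge\E[\dim E-\dim(E\cap F)]\quad\text{for all }E,
\]
with equality for $E=\CC^M$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:outer}]
Fix a code. For an $M\times M$ matrix $\Sigma\succeq0$, let $S_\Sigma$ consist of $n$ uses of $\Sigma^{1/2}X_c+Z$ with fresh standard noise, and put $J(\Sigma)=\frac1nI(X_c^n;S_\Sigma)$. By sufficiency, any observation $AX_c+Z$ has information $J(A^\dagger A)$. In particular, $(S_\Sigma,S_\Gamma)$ is equivalent to $S_{\Sigma+\Gamma}$, and
\[
J(\Sigma+\Gamma)-J(\Sigma)=\tfrac1n\big[h(S_\Gamma|S_\Sigma)-h(Z^n)\big].
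\]
This increment has two properties:
\begin{itemize}
\item[(J1)] it is non-negative, and nonincreasing in $\Sigma$;
\item[(J2)] it is at most $\log\det(I+\Sigma+\Gamma)-\log\det(I+\Sigma)$.
\end{itemize}
Property (J1) holds because conditioning reduces entropy. For (J2), subtract from $S_\Gamma$ the linear estimate based on $S_\Sigma$ that is optimal for a $\mathcal{CN}(0,I)$ input. Then apply the Gaussian entropy bound, noting that the time-averaged second moment matrix of $X_c$ is $\preceq I$.

It follows that $J(\Sigma)\le J(C\Sigma)\le J(\Sigma)+M\log C$ for $C\ge1$. Call two matrices \emph{comparable} if each is at most a multiple of the other, with factors independent of $P$. Their values of $J$ then differ by $O(1)$.

Now let $R(P)/\log P\to d$. For each integer $P\ge2$, Fano's inequality gives a code with $R_k(P)\le\frac1nI(W_k;Y_k^n)+1$ for all $k$. We take all limits along one non-principal ultrafilter on the integers, so that every bounded sequence converges, and write $\Jh(\Sigma_P)=\lim J(\Sigma_P)/\log P$. With $\Gamma_k=\Gm_k^\dagger\Gm_k$, define
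\begin{gather*}
f_0(t)=\Jh(P^tI),\qquad f_k(t)=\Jh(P^t\Gamma_k),\\
\sigma_l=\frac{f_0(t_l)-f_0(t_{l-1})}{w_l},\qquad r_{k,l}=\frac{f_k(t_l)-f_k(t_{l-1})}{w_l}.
\end{gather*}
By (J1) and (J2), $f_0(0)=f_k(0)=0$ and $0\le r_{k,l}\le N_k$. Since $I\succeq\epsilon\Gamma_k$ for some $\epsilon>0$, (J1) and comparability give
\begin{equation}
\Jh(P^tI+P^{t'}\Gamma_k)-f_0(t)\le f_k(\max\{t,t'\})-f_k(t),\qquad t,t'\ge0 .
\label{eq:incr}
\end{equation}

\emph{Step 1: each level gives a point of $\Pc(\Gm)$.}
Let $\Pi_E$ be the orthogonal projector onto $E$, and put
\[
\varphi(E)=\big[\Jh(P^{t_{l-1}}I+P^{t_l}\Pi_E)-f_0(t_{l-1})\big]/w_l .
\]
This function is nondecreasing, and $0\le\varphi(E)\le\dim E$. A sum of projectors is comparable to the projector onto the sum of their ranges. Hence (J1), applied to the increment $P^{t_l}\Pi_E$, gives $\varphi(E+E')-\varphi(E')\le\varphi(E)-\varphi(E\cap E')$.

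Take $F$ from Lemma~\ref{lem:flag} and let $V=F^\perp$. Then $\E[\dim V]=\varphi(\CC^M)=\sigma_l$. For $E_k=(\ker\Gm_k)^\perp$ we have $\dim\Gm_kV=\dim E_k-\dim(E_k\cap F)$, and $\Pi_{E_k}$ is comparable to $\Gamma_k$. So~\eqref{eq:incr} gives $\E[\dim\Gm_kV]\le\varphi(E_k)\le r_{k,l}$.

\emph{Step 2: the rate of one user.}
Let $\widetilde Y_k=P^{\beta_k/2}\Gm_kX_c+Z_k$ and $g_k=\lim I(W_k;\widetilde Y_k^n)/(n\log P)$. Because $X_k^n$ is a function of $W_k$,
\[
h(Y_k^n|W_k)=h(\widetilde Y_k^n|W_k)=nJ(P^{\beta_k}\Gamma_k)+h(Z_k^n)-I(W_k;\widetilde Y_k^n).
\]
For $t\in[e_k,\beta_k]$, let $S=P^{\beta_k/2}\Gm_kX_c+P^{(\beta_k-t)/2}Z'$ with fresh standard noise $Z'$. The Markov chain $Y_k^n-X_c^n-S^n$ gives
\begin{align*}
h(Y_k^n)&\le I(X_c^n;S^n)+h(Y_k^n-S^n)\\
&\le nJ(P^t\Gamma_k)+n\log\det\big(P^{\alpha_k}\Hm_k\Hm_k^\dagger+2P^{\beta_k-t}I\big)+h(Z_k^n).
\end{align*}
Here $\operatorname{rank}\Hm_k\le a_k$ and $\beta_k-t\le\alpha_k$. Subtracting and passing to the limit,
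\[
d_k\le a_k\alpha_k+g_k-\big[f_k(\beta_k)-f_k(t)-c_k(\beta_k-t)\big].
\]
The best breakpoint $t=t_j$ yields $d_k\le a_k\alpha_k+g_k-\lambda_k$.

\emph{Step 3: sharing the relay.}
Let $\mathcal S$ be a set of users and $0\le j\le L$. The messages are independent, so $\sum_{k\in\mathcal S}I(W_k;\widetilde Y_k^n)\le I(X_c^n;(\widetilde Y_k^n)_{k\in\mathcal S})$. Adding the observation $S_{P^{t_j}I}$ and using (J1) and~\eqref{eq:incr}, we get
\begin{equation}
\sum_{k\in\mathcal S}g_k\le\Jh\Big(P^{t_j}I+\sum_{k\in\mathcal S}P^{\beta_k}\Gamma_k\Big)\le\sum_{l\le j}w_l\sigma_l+\sum_{k\in\mathcal S}\sum_{l=j+1}^{L_k}w_lr_{k,l}.
\label{eq:cut}
\end{equation}
Assign $g_k$ to the deepest levels available to user $k$. That is, define $s_{k,l}$ by
\[
\sum_{l\le j}w_ls_{k,l}=\Big(g_k-\sum_{l=j+1}^{L_k}w_lr_{k,l}\Big)^+,\qquad j=0,\dots,L .
\]
The right side vanishes at $j=0$, by~\eqref{eq:cut} with $\mathcal S=\{k\}$, so the definition is consistent. It gives~\eqref{eq:LPa} and $\sum_lw_ls_{k,l}=g_k$, and then Step 2 gives~\eqref{eq:LPc}. Finally, \eqref{eq:LPb} is~\eqref{eq:cut} for the set of users whose positive part at $j$ is nonzero.
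\end{IEEEproof}

\section{Inner Bound}
\label{sec:inner}

\begin{thm}
\label{thm:inner}
Fix the antenna numbers and the exponents. For Lebesgue-almost all $(\Hm,\Gm)$, $\Dc^*(\Gm)\subseteq\Dc$.
\end{thm}

Replace the entries of each $\Gm_k$ by distinct indeterminates to form a matrix $\Um_k$, and let $\FF=\mathbb Q(\Um)$. The relay will superimpose thin layers, called \emph{slots}. In slot $q$ it sends a vector $z_q$ of integer polynomials, evaluated at $\Um=\Gm$. For almost all $\Gm$, the value of $y_{k,q}=\Um_kz_q$, known to the precision of the slot, identifies it \emph{as a polynomial}. It therefore also determines the derivatives of that polynomial.

To see the use of this, take single-antenna destinations. Let $\partial$ be the derivative with respect to the gain from relay antenna $i$ to destination 1, and send $z_2=-\partial z_1$. The product rule gives
\[
y_{1,2}=-\partial y_{1,1}+(z_1)_i,\qquad y_{k,2}=-\partial y_{k,1}\quad(k\ne1).
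\]
Destination 1 learns a new coordinate of $z_1$. At every other destination the second slot is a function of the first, so it adds no uncertainty. This holds for any number of destinations. The rest of the section builds the proof of Theorem~\ref{thm:inner} on this identity.

\subsection{A schedule of slots}

The next two lemmas are proved in Appendix~\ref{app:sched}.

\begin{lem}
\label{lem:rat}
Let $\Pc$ be defined by~\eqref{eq:poly} with subspaces $V\subseteq\FF^M$ and with $\Um_k$ in place of $\Gm_k$. If the entries of $\Gm$ are algebraically independent over $\mathbb Q$, then $\Pc(\Gm)=\Pc$.
\end{lem}

Fix a solution of~\eqref{eq:LP} with the polytope $\Pc$, and a small slot width $w>0$. Put $\bar q=\lfloor t_L/w\rfloor$ and $q_k=\lfloor\beta_k/w\rfloor$. The constants in $O(w)$ below depend only on this solution, the antenna numbers and the exponents.

\begin{lem}
\label{lem:sched}
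For $q=1,\dots,\bar q$ there are subspaces $V_q\subseteq\FF^M$ and integers $r_k(q)$, $s_k(q)$, with $\dim\Um_kV_q\le r_k(q)\le N_k$, $0\le s_k(q)\le r_k(q)$, and $s_k(q)=0$ for $q>q_k$, such that
\begin{subequations}
\begin{align}
\sum_{p\le q}\sum_ks_k(p)&\le\sum_{p<q}\dim V_p &&\text{for all }q, \label{eq:S1}\\
w\sum_qs_k(q)&\ge\sum_lw_ls_{k,l}-O(w), \label{eq:S2}\\
w\sum_{p=q}^{q_k}\big(r_k(p)-c_k\big)&\le\lambda_k+O(w) &&\text{for }e_k/w<q\le q_k. \label{eq:S3}
\end{align}
\end{subequations}
\end{lem}

\subsection{Alignment by differentiation}

Give user $k$ a total of $s_k(q)$ \emph{demands} in slot $q$. Demand $j$ asks for the delivery of a symbol $b_j\in\FF$.

\begin{lem}
\label{lem:diff}
There are linear differential operators of order less than $\bar q$, with coefficients in $\FF$, that map the symbols $(b_j)$ to vectors $z_1,\dots,z_{\bar q}\in\FF^M$ for which $y_{k,q}=\Um_kz_q$ satisfies the following.
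\begin{itemize}
\item[(i)] The vector $y_{k,q}$ lies in a coset, determined by $y_{k,1},\dots,y_{k,q-1}$, of a fixed subspace of dimension $r_k(q)$.
\item[(ii)] The symbols demanded by user $k$ in slot $q$ are determined by $y_{k,1},\dots,y_{k,q}$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Choose a subspace $T_{k,q}\subseteq\FF^{N_k}$ of dimension $r_k(q)$ that contains $\Um_kV_q$, and fix a basis of it. Assign to each demand $j$ of user $k$ in slot $q$ its own basis vector $v_j$. Let $\pi_j$ be the corresponding coordinate on $T_{k,q}$. Then $\ell_j(x)=\pi_j(\Um_kx)$ is a linear form on $V_q$.

Among the demands of all users in slot $q$, choose a maximal set with linearly independent forms, and call them \emph{direct}. Let $\mathcal I_q$ be the set of remaining, \emph{indirect}, demands. By maximality,
\[
\ell_j=\sum_{j'}\kappa_{jj'}\ell_{j'}\qquad(j\in\mathcal I_q),
\]
where $j'$ runs over the direct demands of the slot and $\kappa_{jj'}\in\FF$. Complete the direct forms to a basis of the dual of $V_q$ by coordinate forms $x\mapsto(x)_i$. Call the pairs $(q,i)$ so chosen \emph{cells}.

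In slot $p$, the cells and the direct demands together number $\dim V_p$. So by~\eqref{eq:S1}, the slots before $q$ contain at least $\sum_{p\le q}|\mathcal I_p|$ cells. Proceeding in slot order, we can give each indirect demand $j$ its own cell $(p_j,i_j)$ in a strictly earlier slot. Let the \emph{content} of that cell be
\[
\zeta_j=b_j-\sum_{j'}\kappa_{jj'}b_{j'} ,
\]
and let unassigned cells have content zero. All contents are thus fixed by the symbols before any $z_q$ is computed.

For an indirect demand $j$ of user $k$, define the derivation
\[
\delta_j=\sum_{\mu=1}^{N_k}(v_j)_\mu\,\frac{\partial}{\partial(\Um_k)_{\mu,i_j}} ,
\]
acting entrywise. Then $(\delta_j\Um_k)z=(z)_{i_j}v_j$ for every $z$, while $\delta_j\Um_{k'}=0$ for $k'\ne k$. For $q=1,2,\dots$ put
\begin{equation}
z_q=x_q-\sum_{j\in\mathcal I_q}\delta_jz_{p_j}.
\end{equation}
Here $x_q\in V_q$ is chosen so that $\ell_j(x_q)=b_j$ for each direct demand of the slot, and so that $(z_q)_i$ equals the content of each cell $(q,i)$. Given the earlier slots, these conditions prescribe the values on $x_q$ of a basis of the dual of $V_q$. So $x_q$ exists and is unique. By induction, $z_q$ is obtained from the symbols by a linear differential operator of order less than $q$.

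The product rule, $\Um_k\delta_jz=\delta_j(\Um_kz)-(\delta_j\Um_k)z$, now gives
\begin{equation}
y_{k,q}+\sum_{j\in\mathcal I_q}\delta_jy_{k,p_j}=\Um_kx_q+\sum_{j\in\mathcal I_q\text{ of user }k}\zeta_jv_j .
\label{eq:key}
\end{equation}
The right side lies in $T_{k,q}$, which proves (i). For a direct demand $j$ of user $k$, its coordinate $\pi_j$ is $\ell_j(x_q)=b_j$. For an indirect one it is $\ell_j(x_q)+\zeta_j=b_j$. This proves (ii).
\end{IEEEproof}

\subsection{From polynomials to rates}

We use one result on Diophantine approximation. Kleinbock's theorem~\cite[Th.~1.1]{Kle} implies the following. Let $1,\phi_1,\dots,\phi_h$ be holomorphic on $\CC^d$ and linearly independent over $\mathbb R$. Then for almost all $z$ and every $v>(h-1)/2$, the inequality $|u_0+\sum_{i\ge1}u_i\phi_i(z)|\le(\max_{i\ge1}|u_i|)^{-v}$ has finitely many integer solutions with $(u_1,\dots,u_h)\neq0$.

Let $\nu(m)$ be the number of monomials in $\Um$ of degree at most $m$, and apply the theorem to the nonconstant ones. Almost every $\Gm$ then has algebraically independent entries and satisfies, for every $m\ge1$ and some $\epsilon_m>0$,
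\begin{equation}
|\xi(\Gm)|\ge\epsilon_m\|\xi\|^{-(\nu(m)-1)/2}
\label{eq:dio}
\end{equation}
for all nonzero integer polynomials $\xi$ of degree at most $m$. Here $\|\xi\|$ is the largest modulus of a coefficient.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:inner}]
Fix such a $\Gm$, a schedule from Lemma~\ref{lem:sched}, and a degree $m$. The letter $C$ denotes constants independent of $P$.

\emph{Step 1: the inputs.}
Let $\Delta\in\mathbb Z[\Um]$ be a common denominator of the coefficients of the operators in Lemma~\ref{lem:diff}. Take $b_j=\Delta^{\bar q}\xi_j$, where the $\xi_j$ are independent and uniform over the polynomials of degree at most $m$ with coefficients in $\{1,\dots,Q\}$. Every derivative of $b_j$ of order less than $\bar q$ is divisible by $\Delta$. Hence the entries of $z_q$ and $y_{k,q}$ are integer polynomials with coefficients of modulus at most $CQ$ and degree at most $m+m_0$, where $m_0$ does not depend on $m$. Put $\nu=\nu(m)$, $\nu'=\nu(m+m_0)$, and
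\begin{equation}
Q=\lfloor P^{w/(\nu'+2)}\rfloor,\qquad X_c=\frac{\gamma}{Q}\sum_{q=1}^{\bar q}P^{-(q-1)w/2}z_q(\Gm).
\label{eq:Xc}
\end{equation}
A small constant $\gamma>0$ ensures $\|X_c\|\le1$. We build~\eqref{eq:Xc} for $P$ a power of two. Any other $P$ uses the constellation of the next lower power of two, which changes only constants below.

Assume that $\Hm_k$ has full rank. Let $X_k$ be independent of everything else and uniform on the unit ball of an $a_k$-dimensional subspace on which $\Hm_k$ is injective. Let $\Xi_k$ collect the $\xi_j$ of user $k$.

User $k$ has a random codebook with i.i.d.\ letters $(\Xi_k,X_k)$. Its source sends the second component. The relay knows all the codewords and applies~\eqref{eq:Xc} letter by letter. The result is a memoryless interference channel with inputs $(\Xi_k,X_k)$, on which single-user decoding achieves the rates $I(\Xi_k,X_k;Y_k)$.

Fix $k$ and write $y=(y_{k,1},\dots,y_{k,q_k})$. By Lemma~\ref{lem:diff}(ii), $\Xi_k$ is a function of $y$. Also $X_k$ is independent of $y$. Therefore
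\begin{align}
I(\Xi_k,X_k;Y_k)&\ge H(\Xi_k)-H(\Xi_k|Y_k)+I(X_k;Y_k|y)-H(y|Y_k,\Xi_k)\nonumber\\
&=H(\Xi_k)+I(X_k;Y_k|y)-H(y|Y_k).
\label{eq:rate}
\end{align}

\emph{Step 2: the first two terms.}
The first is $H(\Xi_k)=\nu\log Q\sum_qs_k(q)$. For the second, write
\[
P^{-\beta_k/2}Y_k=v(y)+P^{(\alpha_k-\beta_k)/2}\Hm_kX_k+\widetilde Z,\qquad
v(y)=\frac\gamma Q\sum_{q\le q_k}P^{-(q-1)w/2}y_{k,q}(\Gm).
\]
The term $\widetilde Z$ contains the noise and the slots after $q_k$, so $\E\|\widetilde Z\|^2\le CP^{-q_kw}$. Given $y$, inverting $\Hm_k$ estimates $X_k$ with mean square error at most $CP^{w-\alpha_k}$. The Gaussian entropy bound gives
\begin{equation}
I(X_k;Y_k|y)\ge a_k(\alpha_k-w)\log P-C .
\label{eq:direct}
\end{equation}

\emph{Step 3: a list for $y$.}
Suppose that two possible values $y,y'$ first differ in slot $q$. By~\eqref{eq:dio} and $Q^{\nu'+2}\le P^w$, that slot contributes at least $C^{-1}Q^{1/2}P^{-qw/2}$ to $\|v(y)-v(y')\|$. The later slots contribute at most $CP^{-qw/2}$. So for large $P$,
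\begin{equation}
\|v(y)-v(y')\|\ge Q^{1/4}P^{-qw/2}.
\label{eq:sep}
\end{equation}
Let $\eta=Q^{1/8}P^{-q_kw/2}$. Let $\mathcal L(Y_k)$ be the set of possible $y'$ such that $P^{-\beta_k/2}Y_k-v(y')$ is within $\eta$ of $P^{(\alpha_k-\beta_k)/2}\Hm_kx$ for some $\|x\|\le1$. By Markov's inequality, this list contains the true $y$ with probability $1-o(1)$.

Let $\Pi$ project onto the orthogonal complement of the range of $\Hm_k$, which has dimension $c_k$. Two members $y,y'$ of the list satisfy
\[
\|v(y)-v(y')\|\le CP^{(\alpha_k-\beta_k)/2}+2\eta,\qquad\|\Pi(v(y)-v(y'))\|\le2\eta .
\]
Compare these bounds with~\eqref{eq:sep}. For large $P$, the first slot $q$ in which $y$ and $y'$ differ must satisfy
\begin{equation}
qw>e_k\quad\text{and}\quad\|\Pi(v(y)-v(y'))\|^2\le P^{-(q_k-q)w}\|v(y)-v(y')\|^2 .
\label{eq:conf}
\end{equation}
Let $\Lambda(y)$ be one plus the number of possible $y'\ne y$ that satisfy~\eqref{eq:conf}. A list that contains $y$ has at most $\Lambda(y)$ members. Since $y$ takes at most $P^C$ values, Fano's inequality for lists and Jensen's inequality give
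\begin{equation}
H(y|Y_k)\le\log\E_y[\Lambda(y)]+o(\log P).
\label{eq:list}
\end{equation}

\emph{Step 4: the size of the list.}
A point of a coset of an $r$-dimensional subspace is determined by $r$ of its coordinates. Each coordinate of $y_{k,p}$ takes at most $CP^w$ values. By Lemma~\ref{lem:diff}(i), at most $CP^{w\sum_{p=q}^{q_k}r_k(p)}$ values $y'$ agree with $y$ before slot $q$.

Now draw $\Hm_k$ with i.i.d.\ $\mathcal{CN}(0,1)$ entries. For a fixed unit vector $u$ and $c_k>0$, $\|\Pi u\|^2$ has the $\mathrm{Beta}(c_k,a_k)$ law. Hence $\Pr[\|\Pi u\|^2\le\epsilon]\le C\epsilon^{c_k}$, and this bound is trivial if $c_k=0$. Using~\eqref{eq:S3},
\[
\E_{\Hm_k}\E_y[\Lambda(y)]\le1+C\sum_{e_k/w<q\le q_k}P^{\,w\sum_{p=q}^{q_k}r_k(p)-c_k(q_k-q)w}\le CP^{\lambda_k+O(w)} .
\]
The probability that $\E_y[\Lambda(y)]$ exceeds $P^w$ times its mean is at most $P^{-w}$, which is summable over powers of two. By the Borel--Cantelli lemma and~\eqref{eq:list}, almost every $\Hm_k$ satisfies $H(y|Y_k)\le(\lambda_k+O(w))\log P$ for all large $P$.

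\emph{Step 5: the limit.}
Insert this bound, \eqref{eq:direct} and~\eqref{eq:S2} in~\eqref{eq:rate}. The users simultaneously achieve GDoF of at least
\[
a_k\alpha_k+\frac{\nu}{\nu'+2}\sum_lw_ls_{k,l}-\lambda_k-O(w).
\]
Let $m\to\infty$, so that $\nu/(\nu'+2)\to1$, and then let $w\to0$ along a sequence. We obtain~\eqref{eq:LPc}.

Since $\Dc$ is closed, it suffices to do this for a countable dense subset of $\Dc^*(\Gm)$. By Lemma~\ref{lem:rat}, this subset, the schedules and the operators can be chosen without reference to $\Gm$. There are then countably many exceptional events in Step 4, and each is a Borel set in $(\Hm,\Gm)$. Fubini's theorem completes the proof.
\end{IEEEproof}

\section{The GDoF Region}
\label{sec:region}

\begin{thm}
\label{thm:main}
Fix any $K$, any antenna numbers $M$, $M_k$, $N_k$, and any exponents $\alpha_k,\beta_k\ge0$. For almost all $(\Hm,\Gm)$, the GDoF region of the PC-CR is the polytope defined by~\eqref{eq:LP} with $\Pc(\Gm)=\Pc$. It depends only on the antenna numbers and the exponents.
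\end{thm}

\begin{IEEEproof}
Combine Theorems~\ref{thm:outer} and~\ref{thm:inner} with Lemma~\ref{lem:rat}.
\end{IEEEproof}

The same proof covers a relay that knows only some of the messages: one adds $s_{k,l}=0$ for each unknown message $W_k$. Indeed, $g_k=0$ in the outer bound, and the scheme never uses at the relay the message of a user without demands.

The polytope $\Pc$ depends only on $M$ and the $N_k$, and it can be computed. The condition $\dim\Gm_kV\le r_k$ says that $V$ meets $\ker\Gm_k$ in dimension at least $\dim V-r_k$. For generic kernels, the Littlewood--Richardson rule decides whether such Schubert conditions have a common solution~\cite{Ful}. In the following case, which includes single-antenna destinations, no computation is needed.

\begin{cor}
\label{cor:poly}
If every $N_k$ equals a divisor $N$ of $M$, then $\Pc$ is given by $\sigma\ge0$, $0\le r_k\le N$, and
\begin{equation}
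\sigma\le M-N|\mathcal Z|+\sum_{k\in\mathcal Z}r_k\quad\text{for every set $\mathcal Z$ of at most $M/N$ users.}
\label{eq:explicit}
\end{equation}
\end{cor}

\begin{IEEEproof}
For any antenna numbers, let $V_{\mathcal Z}$ be the common kernel of the $\Um_k$, $k\in\mathcal Z$. It has dimension $(M-\sum_{k\in\mathcal Z}N_k)^+$. Every subspace $V$ satisfies
\begin{equation}
\dim V\le\dim V_{\mathcal Z}+\sum_{k\in\mathcal Z}\dim\Um_kV,
\label{eq:ker}
\end{equation}
which gives~\eqref{eq:explicit}. Conversely, draw $\theta$ uniformly from $[0,1]$ and take $V=V_{\mathcal Z}$ with $\mathcal Z=\{k:r_k<N\theta\}$. Then $\E[\dim\Um_kV]\le r_k$. Moreover $\E[\dim V]$ is the sum of the $M/N$ smallest entries of $(r_1,\dots,r_K,N,N,\dots)$, which is the least right side in~\eqref{eq:explicit}.
\end{IEEEproof}

\begin{cor}{\bf Sum GDoF.}
\label{cor:sum}
The following hold for almost all $(\Hm,\Gm)$.

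(i) Suppose that $M_k\ge N_k$ for all $k$. Let $A(t)=\sum_{k:\,t\le e_k}N_k$ and $B(t)=\sum_{k:\,e_k<t\le\beta_k}N_k$. The sum GDoF is
\[
\sum_kN_k\alpha_k+\int_0^\infty\min\{A(t),(M-B(t))^+\}\,dt .
\]

(ii) Suppose that all users have the same $\alpha$, $\beta$, $a$ and $N$, that $N$ divides $M$, and that $KN\ge M$. The sum GDoF is
\[
Ka\alpha+M\Big(\beta-\frac aN\min\{\alpha,\beta\}\Big).
\]
\end{cor}

\begin{IEEEproof}
(i) Let $\mathcal Z_l$ be the set of users counted by $B$ on level $l$. Since all $c_k=0$, that level contributes $w_l(\sum_ks_{k,l}-\sum_{k\in\mathcal Z_l}r_{k,l})$ to the sum of~\eqref{eq:LPc}. The levels with $A+B>M$ form an initial segment. By~\eqref{eq:LPb} and~\eqref{eq:ker}, they contribute in total at most the integral of $(M-B)^+$ over that segment. Every other level contributes at most $w_lA$, by~\eqref{eq:LPa}. In both cases the bound is the stated minimum. For equality, use $V_{\mathcal Z_l}$ on level $l$ and share $\min\{A,(M-B)^+\}$ streams among the users counted by $A$.

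(ii) Let $b=\min\{\alpha,\beta\}$, $c=N-a$ and $\theta=M/(KN)\le1$. Let $(\sigma,r_1,\dots,r_K)$ be the point used on $(\beta-b,\beta]$, if $b>0$. Averaging~\eqref{eq:explicit} over the sets of size $M/N$ gives $\sigma\le\theta\sum_kr_k$. Also $\lambda_k=b(r_k-c)^+\ge\theta b(r_k-c)$. Hence
\[
\sum_kd_k\le Ka\alpha+M(\beta-b)+b\sigma-\theta b\sum_k(r_k-c)\le Ka\alpha+M(\beta-b)+\frac{bMc}{N}.
\]
For equality, take $(\sigma,r_k)=(M,N)$ on $(0,\beta-b]$ and $(\sigma,r_k)=(Mc/N,c)$ on $(\beta-b,\beta]$, with $s_k=\sigma/K$ on both.
\end{IEEEproof}

For two users with single antennas everywhere and $e_2\le e_1$, part (i) gives $\max\{\alpha_2,\beta_2\}+\max\{\alpha_1,\beta_1-\beta_2\}$. This agrees with the sum-rate bound of~\cite{RTD11}.

\smallskip
\emph{The example of the Introduction.}
Let $M_k=N_k=\beta_k=1$ for all $k$ and $K-1\ge M$. Let $\alpha_1=0$, and $\alpha_k=\alpha\in(0,1)$ for $k\ge2$. There are two levels, of widths $1-\alpha$ and $\alpha$. Require $d_k\ge\alpha$ for $k\ge2$, so that
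\begin{equation}
\alpha r_{k,2}\le(1-\alpha)s_{k,1}+\alpha s_{k,2}\qquad(k\ge2).
\label{eq:keep}
\end{equation}
Averaging~\eqref{eq:explicit} gives $\sigma_2\le\theta\sum_{k\ge2}r_{k,2}$ with $\theta=M/(K-1)\le1$. Then \eqref{eq:LP} and~\eqref{eq:keep} give $d_1\le\min\{1,M(1-\alpha)\}$. This value is attained with $V=\FF^M$ on the first level, $V=0$ on the second, and only user 1 served by the relay.

Suppose instead that~\eqref{eq:LPb} were imposed on each level separately. Then $s_{1,2}\le\theta\sum_{k\ge2}(r_{k,2}-s_{k,2})$, and~\eqref{eq:keep} would give $d_1\le(1-\alpha)(1+M^2/(K-1))$. So when $M(1-\alpha)\le1$ and $K$ is large, moving streams between levels multiplies the GDoF of user 1 by nearly $M$.

\section{Conclusion and Future Work}
\label{sec:end}

We found the GDoF region of the $K$-user MIMO PC-CR for almost all channel matrices. Within a signal level, no relay strategy improves on a mixture of subspaces in trading new streams against occupied receive dimensions. Between levels, differentiation lets the relay deliver an earlier stream to one destination at no cost to the others.

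The scheme needs exact channel knowledge, and we have not bounded its $o(\log P)$ loss explicitly. On the exceptional null set of gains we have only the outer bound. Two extensions are not covered by our proofs: separated relays whose links to one destination have different exponents, and cross links from the sources.

\appendices

\section{Proof of Lemma~\ref{lem:flag}}
\label{app:flag}

Let $F_0=0$. Given $F_{i-1}\ne\CC^M$, put
\[
\theta_i=\inf_{E\supsetneq F_{i-1}}\frac{\varphi(E)-\varphi(F_{i-1})}{\dim E-\dim F_{i-1}} .
\]
Monotonicity gives $\theta_i\ge0$. Submodularity, applied to $F_{i-1}$ and a complement of it in $E$, gives $\theta_i\le1$.

The infimum is attained. To see this, let $\psi(E)=\varphi(E)-\varphi(F_{i-1})-\theta_i(\dim E-\dim F_{i-1})$, which is non-negative and submodular on the subspaces containing $F_{i-1}$. Let $m>\dim F_{i-1}$ be the largest dimension on which $\psi$ has infimum zero. Choose $\eta>0$ with $\psi\ge\eta$ in all larger dimensions. Two distinct $m$-dimensional subspaces with $\psi<\eta/2$ would have a sum with $\psi<\eta$, which is impossible. So there is exactly one such subspace, and $\psi$ vanishes on it. Call it $F_i$.

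This produces a flag $F_0\subset\dots\subset F_h=\CC^M$. Since $\psi\ge0$ and $\psi(F_i)=0$, we have $\theta_{i+1}\ge\theta_i$. For any subspace $E$, write $E^i=E\cap F_i$. Submodularity and the definition of $\theta_i$ give
\[
\varphi(E^i)-\varphi(E^{i-1})\ge\varphi(E^i+F_{i-1})-\varphi(F_{i-1})\ge\theta_i(\dim E^i-\dim E^{i-1}),
\]
with equality when $E=\CC^M$. Put $\theta_0=0$ and $\theta_{h+1}=1$, and let $F=F_i$ with probability $\theta_{i+1}-\theta_i$ for $0\le i\le h$. Summing over $i$ gives $\varphi(E)$ on the left and $\E[\dim E-\dim(E\cap F)]$ on the right. \hfill$\blacksquare$

\section{Proofs of Lemmas~\ref{lem:rat} and~\ref{lem:sched}}
\label{app:sched}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:rat}]
Identify $\FF$ with the subfield $\mathbb Q(\Gm)$ of $\CC$. Then $\Pc\subseteq\Pc(\Gm)$. By the separating hyperplane theorem, it suffices to show that for all weights $\mu_0,\dots,\mu_K\ge0$, the maximum of
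\[
\Psi(V)=\mu_0\dim V-\sum_k\mu_k\dim\Gm_kV
\]
over subspaces of $\CC^M$ is attained at a subspace with a basis in $\FF^M$.

The function $\Psi$ takes finitely many values and satisfies $\Psi(V+V')+\Psi(V\cap V')\ge\Psi(V)+\Psi(V')$. So the sum of two maximizers is a maximizer, and there is a unique largest one. Every field automorphism of $\CC$ that fixes $\FF$ preserves $\Psi$. It therefore preserves the largest maximizer and fixes its reduced echelon basis. The only complex numbers fixed by all such automorphisms are those in $\FF$, so this basis lies in $\FF^M$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sched}]
A \emph{type} consists of a subspace $V\subseteq\FF^M$ and integers $r_k,s_k$ with $\dim\Um_kV\le r_k\le N_k$ and $0\le s_k\le r_k$. For level $l$, draw $V$ as in~\eqref{eq:poly}. Randomize $r_k$ between $\dim\Um_kV$ and $N_k$ so that its mean is $r_{k,l}$. Then randomize $s_k$ between $0$ and $r_k$ so that its mean is $s_{k,l}$. This gives a distribution on finitely many types, with $\E[\dim V]\ge\sigma_l$.

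Assign slot $q$ to the level that contains $qw$. Within a level, give each successive slot a type of positive probability whose count so far is furthest below its expected count. No type ever exceeds its expected count by more than one, so every count stays within a constant of its expectation.

Hence, over any run of consecutive slots, $w$ times the sum of $\dim V_q$, of $r_k(q)$, or of $s_k(q)$ is within $O(w)$ of the integral of the corresponding mean. This gives~\eqref{eq:S2}. It also gives~\eqref{eq:S3}, because the integral of $r_{k,l}-c_k$ from $t$ to $\beta_k$ is piecewise linear in $t$, so its maximum over $[e_k,\beta_k]$ is $\lambda_k$. By~\eqref{eq:LPa}, $s_k(q)=0$ for $q>q_k$.

By~\eqref{eq:LPb}, inequality~\eqref{eq:S1} holds after adding to its right side an integer $C_0$ that does not depend on $w$. Remove the earliest $C_0$ units from the numbers $s_k(q)$, or all units if there are fewer. Then~\eqref{eq:S1} holds exactly, and~\eqref{eq:S2} changes by $O(w)$.
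\end{IEEEproof}

\end{document}
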